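# A Short Proof and a Correction of the Liger Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Liger (Chen, Fu, Adila, Zhang, Sala, Fatahalian and Ré, 2022) fits a weak supervision label model on each part of a partitioned embedding space. Its main theorem bounds the cross-entropy by a bias term, a variance term and an irreducible error. We give a short, self-contained proof of a corrected theorem. A correction is needed: we exhibit two distributions that satisfy the published hypotheses and violate the conclusion. Under two conditions that the original proof uses implicitly, we recover the entire published statement, with half its bias bound. We also prove the published inequality, without either condition, for all sufficiently fine partitions of positive average diameter. The main argument consists of a change of variables, one identity and two short lemmas.

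## 1 Introduction

Weak supervision predicts labels from the votes of noisy sources whose accuracies must be learned without ground truth. These accuracies often vary with the input. Liger [1] accommodates this by partitioning an embedding space and running the triplet method [2] on each part. Theorem 1 of [1] quantifies the resulting tradeoff: small parts reduce bias but leave fewer samples for estimation.

The only proof we know of is the original one. It uses three lemmas on the graphical model and three on approximation and sampling error. These in turn import Proposition 1 of [2] and Lemmas 2, 4 and 6 of [3].

Our goal is a proof that can be checked in about a page. Given the input, the model is a collection of coin flips: the label, whether each source votes, and whether each vote is correct. A one-line inequality bounds the bias contributed by each coin. A linearization of the triplet formula in relative errors bounds the variance.

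This argument exposes two unjustified steps in [1]. The first treats sources that are independent given a point as independent given a part. The second counts all of a source's votes as samples for its agreement rates, although only points where both sources vote are usable. Each gap yields a counterexample. **We therefore do not prove the theorem exactly as printed, because it is false.** We prove it under conditions that replace these two steps, and identify the missing term in general.

Our contributions are:

- A short proof of a corrected decomposition of Liger's generalization error (Theorem 1).
- The published bound, with its constants, as a consequence (Corollary 1 and Proposition 1).
- Counterexamples showing that neither added condition can simply be dropped (Propositions 2 and 3).

## 2 Background

We recall the setting (Section 2.1) and the model (Section 2.2) of [1].

### 2.1 Problem Setup

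An input $x$ has a hidden label $y\in\{-1,1\}$ and receives votes $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)\in\{-1,0,1\}^m$, where $m\ge3$ and $0$ is an abstention. An embedding $f$ maps inputs to a metric space $(\mathcal Z,\rho)$, which has a fixed partition $\mathcal C$ into $s$ parts of positive probability. We write $\mathbb E_C$ for the average over the part containing a random input.

As in the analysis of [1], the training set has $n'=n/s$ independent unlabeled samples from each part. Asymptotic notation refers to $n\to\infty$ with the distribution and the partition fixed. Logarithms are natural.

### 2.2 Label Model

The data follow

$$
\Pr(y,\boldsymbol\lambda\mid x)\propto\exp\Big(\theta_y(x)y+\sum_i\theta_i(x)\lambda_iy+\sum_i\theta_{i,0}(x)\mathbf 1\{\lambda_i=0\}\Big) \tag{1}
$$

with real parameters, so every outcome has positive probability. Put $v_i=\mathbf 1\{\lambda_i\ne0\}$, $u_i=\lambda_iy$ and $a_i(x)=\mathbb E[u_i\mid v_i=1,x]$.

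**Local Parameters.** On a part $C$, which we suppress in the notation, let $P$ be the law of $\boldsymbol\lambda$. The coverages, accuracies, overlaps and agreement rates are

$$
\begin{aligned}
p_i&=\Pr(v_i=1\mid C), & a_i&=\mathbb E[u_i\mid v_i=1,C],\\
q_{kl}&=\Pr(v_kv_l=1\mid C), & b_{kl}&=\mathbb E[\lambda_k\lambda_l\mid v_kv_l=1,C]\qquad(k\neq l).
\end{aligned}
$$

The product model for the part is

$$
Q(y,\boldsymbol\lambda)=\Pr(y\mid C)\prod_i p_i^{v_i}(1-p_i)^{1-v_i}\Big(\frac{1+u_ia_i}{2}\Big)^{v_i}. \tag{2}
$$

## 3 Fusion Algorithm

The main theorem of [1] concerns Liger with all extension radii equal to zero, so we describe only that case.

**Local Parameter Estimation.** Let $\hat P,\hat p_i,\hat q_{kl},\hat b_{kl}$ be the empirical versions of the local parameters. The accuracy estimate and its population counterpart are

$$
\hat a_i=\operatorname*{avg}_{k,l}\sqrt{\big|\hat b_{ik}\hat b_{il}/\hat b_{kl}\big|},\qquad
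t_i=\operatorname*{avg}_{k,l}t_i^{kl},\qquad t_i^{kl}=\sqrt{|b_{ik}b_{il}/b_{kl}|},
$$

where the averages run over pairs of distinct sources other than $i$.

**Inference.** The class balance $\Pr(y\mid C)$ is known. Let $\hat Q$ be (2) with $\hat p_i,\hat a_i$ in place of $p_i,a_i$. The output is

$$
\widehat{\Pr}(y\mid\boldsymbol\lambda,x)=\hat Q(y,\boldsymbol\lambda)/\hat P(\boldsymbol\lambda).
$$

**Degenerate Samples.** For every $n$, this output is undefined or nonpositive with positive probability. Its expected log loss therefore needs a convention, which [1] leaves unstated. We replace undefined outputs by $1/2$ and clip the others to $[1/n,n]$. Under the hypotheses of Theorem 1, this affects only training sets of superpolynomially small total probability. Conditioning on the event $G$ of Appendix B.1 instead gives the same theorem.

## 4 Theoretical Analysis

We study the generalization error $L=\mathbb E[-\log\widehat{\Pr}(y\mid\boldsymbol\lambda,x)]$, averaged over the training set and an independent test point. We first decompose it (Section 4.1) and then deduce the published bound (Section 4.2). All proofs are in Appendix B.

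### 4.1 Label Model Generalization Error

**Definition 1** (Lipschitzness [1]). The model is *Lipschitz-smooth* with constants $K_y,K_\lambda,K_{\lambda,0}>0$ if, between any inputs $x$ and $x'$ and for every $i$, the probabilities

$$
\Pr(y=1\mid x),\qquad \Pr(\lambda_i=1\mid y,\lambda_i\ne0,x),\qquad \Pr(\lambda_i\ne0\mid x)
$$

change by at most $K_y$, $K_\lambda$ and $K_{\lambda,0}$ times $\rho(f(x),f(x'))$, respectively.

Let $a_{\min},a_{\max},b_{\min}$ be the extreme values of $a_i$ and $b_{kl}$ over all sources and parts. Following [1], we take $a_{\min}$ and $b_{\min}$ to be positive. Let $\operatorname{diam}C$ be the largest distance between embedded inputs in $C$, and set $d_{\mathcal C}=\mathbb E_C[\operatorname{diam}C]$. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and $\varphi(a,t)=\mathrm{kl}\big(\frac{1+a}2,\frac{1+t}2\big)$. With $q=\min_{k\ne l}q_{kl}$ on each part, define

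$$
B=d_{\mathcal C}(K_y+mK_\lambda+mK_{\lambda,0}),\qquad
\Delta=\mathbb E_C\sum_ip_i\,\varphi(a_i,t_i),\qquad
\gamma=\max_i\mathbb E_C[p_i/q].
$$

**Theorem 1.** *Let model (1) be Lipschitz-smooth, with every $t_i<1$ on every part. Then*

$$
L=\mathrm{Bias}+\Delta+\mathrm{Variance}+H(y\mid\boldsymbol\lambda,x)+o(1/n),
$$

*where $0\le\mathrm{Bias}\le B$ and $\mathrm{Variance}=O(1/n)$. If $\Delta=0$, then*

$$
\mathrm{Variance}\le\frac{ms}{n}\left(\frac{9\gamma\,a_{\max}^2(1-b_{\min}^2)}{8\,b_{\min}^2(1-a_{\max}^2)}+\frac12\right)+o(1/n). \tag{3}
$$

The terms have the following meanings.

- The bias is the cost of using one set of parameters for a whole part.
- The term $\Delta$ is the cost of $\hat a_i$ converging to $t_i$ rather than to $a_i$. It is absent from [1].
- The variance is the effect of sampling. It depends on pairwise overlaps through $\gamma$.
- The conditional entropy is the loss of the true posterior.

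The hypothesis $t_i<1$ excludes no case in which a finite bound holds. If $t_i\ge1$, consider test points where only source $i$ votes and it is wrong. The unclipped output there has a nonpositive limit, so $L\to\infty$.

### 4.2 Recovering the Published Bound

Put $\alpha=\max_i\mathbb E_C[1/p_i]$. Theorem 1 of [1] asserts that $L=\mathrm{Bias}+\mathrm{Variance}+H(y\mid\boldsymbol\lambda,x)+o(1/n)$, with $\mathrm{Bias}\le2B$ and

$$
\mathrm{Variance}\le V:=\frac{ms}{n}\left(\frac{3\alpha(1-b_{\min}^2)}{8b_{\min}^2(1-a_{\max}^2)}\Big(\frac1{b_{\min}^4}+\frac2{b_{\min}^2}\Big)+1\right).
$$

However the individual terms are defined, this implies

$$
L\le H(y\mid\boldsymbol\lambda,x)+2B+V+o(1/n). \tag{4}
$$

In [1], the minimum defining $b_{\min}$ also includes the empirical agreement rates. These converge to the population rates, and lowering a positive $b_{\min}$ only increases $V$, so we use the population value.

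Two conditions replace the steps described in the introduction.

- **(T) Triplet consistency:** $t_i=a_i$ for all sources and parts, or equivalently $\Delta=0$. Appendix C.2 of [1] infers this from independence given $x$, but mixing over $x$ does not preserve independence.
- **(O) Sufficient overlap:** $3a_{\max}^2\gamma\le\alpha(b_{\min}^{-4}+2b_{\min}^{-2})$. This holds whenever $\gamma\le\alpha$, for example when $q\ge p_i^2$ for all sources and parts. Appendix D.1 of [1] uses the sample size $n'p_i$ for agreement rates, which amounts to the stronger assumption $\gamma=1$.

**Corollary 1.** *In the setting of Theorem 1:*

1. *Under (T) and (O), the published theorem holds term by term, with $B$ in place of $2B$.*
2. *Without assuming either condition, (4) holds if $\Delta<B$ and fails if $\Delta>2B$.*

In particular, (T) alone gives (4) when $d_{\mathcal C}>0$. The requirement $\Delta<B$ also follows from smoothness once the parts are small.

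**Proposition 1.** *Let model (1) be Lipschitz-smooth, with $a_{\min}>0$ and $d_{\mathcal C}>0$. If every part satisfies*

$$
K_\lambda\operatorname{diam}C\le a_{\min}^2(1-a_{\max})/16,
$$

*then $b_{\min}>0$, every $t_i<1$, and (4) holds.*

## 5 Counterexamples

Both examples have $s=1$, $m=3$ and a uniform label independent of $x$. Both satisfy all the hypotheses stated in [1].

**Varying Accuracies.** Let $x$ be uniform on $\{-1,1\}$, with the two points embedded at distance $1$. Each source votes with probability $1/2$ at each point, and

$$
a_1(x)=\tfrac12,\qquad a_2(x)=\delta(5+4x),\qquad a_3(x)=\delta(5-4x),\qquad\delta=10^{-5}.
$$

**Proposition 2.** *This model violates (4). Moreover, no method that computes a probability distribution for $y$ from only votes, parts and class balances satisfies (4) for all Lipschitz-smooth models.*

Thus normalizing the output, with or without a different estimator on each part, would not rescue the published statement.

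**Rare Overlaps.** Let the input space be a single point, with $a_1=a_2=a_3=1/2$ and $(p_1,p_2,p_3)=(1/2,\varepsilon,\varepsilon)$, where $\varepsilon=10^{-5}$.

**Proposition 3.** *This model satisfies (T) and violates (4).*

## 6 Related Work

The model, algorithm and target bound are from [1]. Splitting the loss into log-likelihood ratios is the approach of [1] and [3], and we retain it. The latter paper also shows that unmodeled source dependencies leave a standing bias in triplet estimates. Our $\Delta$ is an instance of that effect, with the dependence created by pooling points.

The triplet method of [2] is closely related to the triangular estimator of Bonald and Combes [4], whose sample complexity already scales with the inverse square of the coverage. Both works use the independence structure recalled in Appendix A. The preliminary version [5] of [1] selects triplets by pairwise overlap.

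We claim no novelty for Lemma 1 as an inequality. It also follows from the known comparison of a channel with an erasure channel [6]. The difference of conditional means in our proof is the population form of Tjur's coefficient of discrimination [7]. Lemma 2 is an application of the classical delta method.

## 7 Conclusion

Liger's bias–variance tradeoff follows from an inequality for one coin and a linearization of the triplet formula. The published bound holds under triplet consistency and sufficient overlap, and its overall inequality holds for sufficiently fine partitions of positive average diameter. In general, the bound needs the term $\Delta$ and a variance constant that accounts for overlap. We have not addressed the separate results of [1] on extending sources.

# Appendix

Appendices A and B.1 contain the whole proof of Theorem 1. Besides calculus and basic properties of KL divergence, we use only Hoeffding's inequality [8]: the mean of $N$ independent $[0,1]$-valued variables deviates from its expectation by more than $r$ with probability at most $2e^{-2Nr^2}$.

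## A Properties of the Graphical Model

The map $(y,\boldsymbol\lambda)\mapsto(y,u_1,\dots,u_m)$ is a bijection of $\{-1,1\}\times\{-1,0,1\}^m$. It turns the exponent in (1) into a sum of functions of single coordinates. Hence $y,u_1,\dots,u_m$ are independent given $x$. Since $v_i=|u_i|$,

$$
\Pr(y,\boldsymbol\lambda\mid x)=\Pr(y\mid x)\prod_i\Pr(v_i\mid x)\Big(\frac{1+u_ia_i(x)}2\Big)^{v_i}. \tag{5}
$$

In particular, $(1+a_i(x))/2=\Pr(\lambda_i=1\mid y=1,\lambda_i\neq0,x)$, which is $K_\lambda$-Lipschitz. Conversely, taking logarithms shows that every strictly positive law of the form (5) has the form (1).

## B Proofs

We will use $\mathrm{kl}(p,r)=\int_p^r\frac{w-p}{w(1-w)}\,dw$. By the mean value theorem for integrals,

$$
\mathrm{kl}(p,r)=\frac{(r-p)^2}{2w(1-w)},\qquad \varphi(a,t)=\frac{(t-a)^2}{2(1-\xi^2)} \tag{6}
$$

for some $w$ between $p$ and $r$ and some $\xi$ between $a$ and $t$.

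### B.1 Proofs for Section 4.1

We prove the theorem first and then the two lemmas it uses.

**Proof of Theorem 1.** Let $G$ be the event that $\max_{\boldsymbol\lambda}|\hat P(\boldsymbol\lambda)-P(\boldsymbol\lambda)|\le n^{-1/3}$ on every part, and write $\mathbb E_G[X]=\mathbb E[X\mathbf 1_G]$. Hoeffding's inequality gives $\Pr(G^c)\le2s3^me^{-2n^{1/3}/s}$. The loss is at most $\log n$ in absolute value, so $G^c$ contributes $o(1/n)$ to $L$. On $G$ the outputs converge uniformly to positive limits, so for large $n$ they are defined and unclipped.

Fix a training set in $G$ and condition on a part $C$. By Bayes' rule,

$$
-\log\frac{\hat Q}{\hat P}
=-\log\Pr(y\mid\boldsymbol\lambda,x)
+\Big[\log\frac{\Pr(y,\boldsymbol\lambda\mid x)}{Q}-\log\frac{\Pr(\boldsymbol\lambda\mid x)}{P}\Big]
+\Big[\log\frac Q{\hat Q}-\log\frac P{\hat P}\Big].
$$

Average over the test point and then over $C$. The first term gives $H(y\mid\boldsymbol\lambda,x)$. Define Bias to be the average of the first bracket.

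*Bias.* Let $I$ denote mutual information within the part. Dividing (5) by (2) shows that the first logarithm in this bracket has mean

$$
J=I(y;x)+\sum_iI(v_i;x)+\sum_ip_i\,I(u_i;x\mid v_i=1).
$$

Each mutual information concerns a two-valued variable, so Lemma 1 gives $J\le(K_y+mK_{\lambda,0}+mK_\lambda)\operatorname{diam}C$. The second logarithm has mean $I(\boldsymbol\lambda;x)\ge0$. Marginalizing out $y$ cannot increase KL divergence, so

$$
J\ge\mathbb E\log\frac{\Pr(\boldsymbol\lambda\mid x)}{Q(\boldsymbol\lambda)}\ge I(\boldsymbol\lambda;x).
$$

Hence $0\le\mathrm{Bias}\le B$.

*Variance.* By (2), the second bracket has mean

$$
F(\hat P)=\sum_i\big[\mathrm{kl}(p_i,\hat p_i)+p_i\,\varphi(a_i,\hat a_i)\big]-\mathrm{KL}(P\,\|\,\hat P), \tag{7}
$$

where $\hat p_i$ and $\hat a_i$ are regarded as functions of $\hat P$. Since $\mathbb E_CF(P)=\Delta$, the decomposition holds with

$$
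\mathrm{Variance}=\mathbb E_C\,\mathbb E_G[F(\hat P)-F(P)].
$$

The function $F$ is smooth near $P$. Also $\mathbb E_G[\hat P-P]=o(1/n)$, because $\hat P$ is bounded and unbiased, and $\mathbb E|\hat P-P|^2=O(1/n)$. Taylor's theorem gives $\mathrm{Variance}=O(1/n)$.

Now let $\Delta=0$, so that $t_i=a_i$ and $F(P)=0$. Discard the term $-\mathrm{KL}(P\|\hat P)\le0$ in (7). On $G$ we have $\hat p_i\to p_i$ and $\hat a_i\to a_i$ uniformly. Therefore (6), the identity $\operatorname{Var}\hat p_i=p_i(1-p_i)/n'$ and Lemma 2 give

$$
\mathbb E_G\,\mathrm{kl}(p_i,\hat p_i)\le\frac{1+o(1)}{2n'},\qquad
\mathbb E_G\,\varphi(a_i,\hat a_i)\le\frac{9a_i^2(1-b_{\min}^2)+o(1)}{8(1-a_i^2)\,b_{\min}^2\,q\,n'}.
$$

Substitute these into (7), use $0<a_i\le a_{\max}$ and $n'=n/s$, and average over $C$ to obtain (3). ∎

**Lemma 1.** *Let $z\in\{0,1\}$ be nonconstant, and let $g(x)=\Pr(z=1\mid x)$ take values in an interval of length $\delta$. Then $I(z;x)\le\delta$.*

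**Proof.** Since $\log r\le r-1$,

$$
I(z;x)\le\mathbb E\Big[\frac{\Pr(z\mid x)}{\Pr(z)}\Big]-1=\mathbb E[g(x)\mid z=1]-\mathbb E[g(x)\mid z=0]\le\delta.\qquad∎
$$

**Lemma 2.** *Write $\|X\|=(\mathbb E_GX^2)^{1/2}$. On each part,*

$$
\|\hat a_i-t_i\|\le\frac{3t_i}{2}\sqrt{\frac{1-b_{\min}^2}{b_{\min}^2\,q\,n'}}+o(n^{-1/2}).
$$

**Proof.** The bounded variable $v_kv_l(\lambda_k\lambda_l-b_{kl})$ has mean $0$ and variance $q_{kl}(1-b_{kl}^2)$. Let $e_{kl}$ be its sample mean divided by $b_{kl}q_{kl}$. Then

$$
\|e_{kl}\|^2=\frac{1-b_{kl}^2}{b_{kl}^2\,q_{kl}\,n'}+o(1/n). \tag{8}
$$

On $G$ we have $e_{kl}=O(n^{-1/3})$ and $\hat b_{kl}/b_{kl}=1+e_{kl}\,q_{kl}/\hat q_{kl}=1+e_{kl}+O(n^{-2/3})$. Expanding the square root gives, uniformly on $G$,

$$
\hat a_i-t_i=\operatorname*{avg}_{k,l}\frac{t_i^{kl}}2\,(e_{ik}+e_{il}-e_{kl})+O(n^{-2/3}). \tag{9}
$$

The claim follows from the triangle inequality, (8) and $\operatorname{avg}_{k,l}t_i^{kl}=t_i$. ∎

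### B.2 Proofs for Section 4.2

**Proof of Corollary 1.** Under (T) we have $\Delta=0$. Under (O) the main term of (3) is at most $V$, and its $o(1/n)$ term can be moved into the remainder of the decomposition. This proves the first claim.

For the second, Theorem 1 shows that $L-H(y\mid\boldsymbol\lambda,x)$ converges to a number in $[\Delta,\Delta+B]$, whereas $2B+V\to2B$. ∎

**Proof of Proposition 1.** Fix a part. Put $\delta=K_\lambda\operatorname{diam}C$ and $\eta=2\delta/a_{\min}$, so that $\eta\le(1-a_{\max})/8$. Let $h_k\ge a_{\min}$ be the supremum of $a_k(x)$ on the part. Since $a_k(x)$ varies by at most $2\delta$, both $a_k(x)$ and its weighted average $a_k$ lie in $[(1-\eta)h_k,h_k]$. By (5),

$$
b_{kl}=\mathbb E[a_k(x)a_l(x)\mid v_kv_l=1,C], \tag{10}
$$

so $b_{kl}\in[(1-\eta)^2h_kh_l,\,h_kh_l]$. Hence $b_{kl}>0$ and $t_i\in[(1-\eta)^2h_i,\,h_i/(1-\eta)]$.

With $M=\max(a_i,t_i)$, these ranges give $\min(a_i,t_i)\ge(1-\eta)^2M\ge(1-2\eta)M$. Since $1-2\eta>a_{\max}$, we obtain $M<1$ and $|t_i-a_i|\le2\eta$. It follows that $1-M^2\ge1-a_{\max}-2\eta\ge(1-a_{\max})/2$. By (6),

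$$
\varphi(a_i,t_i)\le\frac{4\eta^2}{1-a_{\max}}=\frac{16\delta^2}{a_{\min}^2(1-a_{\max})}\le\delta.
$$

Thus $\Delta\le mK_\lambda d_{\mathcal C}<B$, and Corollary 1 applies. ∎

### B.3 Proofs for Section 5

Both examples are defined through (5), so they have the form (1).

**Proof of Proposition 2.** We may take $K_\lambda=4\delta$ and $K_y=K_{\lambda,0}=\delta$, so $2B=32\delta$. By (10), $b_{12}=b_{13}=5\delta/2$ and $b_{23}=9\delta^2$. Hence $(t_1,t_2,t_3)=(5/6,3\delta,3\delta)$, while $a_1=1/2$. By (6),

$$
\Delta\ge\tfrac12\,\varphi\big(\tfrac12,\tfrac56\big)\ge\tfrac1{36}>2B,
$$

so (4) fails by Corollary 1.

For the second claim, consider a second model that differs only in having the constant accuracies $(5/6,3\delta,3\delta)$. It admits the same Lipschitz constants. The two models also have the same law of $\boldsymbol\lambda$. Indeed, their abstention laws agree, and given the set of voting sources, the odd product moments of the votes vanish and the pairwise moments agree.

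A method of the stated kind therefore has the same output distribution in both models. The pattern $(1,0,0)$ has probability $1/16$. Given this pattern and $x$, the mean of $y$ is $1/2$ in the first model and $5/6$ in the second. For any predicted mean $r$, (6) gives

$$
\varphi(\tfrac12,r)+\varphi(\tfrac56,r)\ge\tfrac12\big[(r-\tfrac12)^2+(r-\tfrac56)^2\big]\ge\tfrac1{36}.
$$

All other patterns contribute nonnegative excess loss. For every $n$, one of the two models thus has $L-H(y\mid\boldsymbol\lambda,x)\ge1/1152>32\delta$. Since $V\to0$ in both, (4) fails in at least one. ∎

**Proof of Proposition 3.** Here $B=0$ and every $b_{kl}=1/4$, so $t_i=a_i$ and $\mathrm{Bias}=\Delta=0$. The overlaps are $q_{23}=\varepsilon^2$ and $q_{12}=q_{13}=\varepsilon/2$. By (8), (9) and the reverse triangle inequality,

$$
\sqrt n\,\|\hat a_1-a_1\|\ge\frac{\sqrt{15}}4\Big(\frac1\varepsilon-\sqrt{\frac8\varepsilon}\Big)-o(1).
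$$

In (7), we have $p_1\varphi(a_1,\hat a_1)\ge(\hat a_1-a_1)^2/4$ by (6). The only negative term is controlled by $\log r\le r-1$, summed over the $27$ vote patterns:

$$
\mathbb E_G\,\mathrm{KL}(P\|\hat P)\le\mathbb E_G\sum_{\boldsymbol\lambda}\frac{(P(\boldsymbol\lambda)-\hat P(\boldsymbol\lambda))^2}{\hat P(\boldsymbol\lambda)}\le\frac{26+o(1)}n.
$$

Consequently,

$$
\liminf_{n\to\infty}\,n\big(L-H(y\mid\boldsymbol\lambda,x)\big)\ge\frac{15}{64}\Big(\frac1\varepsilon-\sqrt{\frac8\varepsilon}\Big)^2-26>2\cdot10^9.
$$

On the other hand, $\alpha=1/\varepsilon$ gives $nV=6480/\varepsilon+3<7\cdot10^8$. Hence (4) fails. ∎
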